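# The activation energy of a thermal metastable state

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum state is called $\epsilon$-locally metastable if each local term of one particular Gibbs sampler moves it at rate at most $\epsilon$. We ask whether this small rate certifies an energy barrier: how much work must an agent with arbitrary local control invest to drive the system out of such a state? For non-commuting lattice Hamiltonians, at any temperature and uniformly in the system size, we prove the following.

1. *An Arrhenius law.* A metastable state obeys the same work fluctuation bound as a Gibbs state, against every protocol whose intermediate work stays below $\beta^{-1}\log(1/\epsilon)$, up to corrections logarithmic in the protocol length and in $\log(1/\epsilon)$. The leading constant cannot be improved.
2. *Recovery below the barrier.* The Gibbs sampler undoes such protocols, even if they touch polynomially many sites in $1/\epsilon$.
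3. *An area law with surface-order error.* The errors in the area law and the local Markov property of metastable states are exponential only in the boundary of the region, rather than its volume. This scaling is optimal.

The proofs attach an ideal weight to the system, which turns approximate detailed balance into an ordinary commutation relation.

## 1 Introduction

A many-body system at low temperature may never reach its Gibbs state. Bergamaschi, Chen and Vazirani [BCV25] proposed to model the states it does reach as the approximately stationary states of the detailed-balanced Lindbladian of [CKG23]. A site-by-site version of this condition remains meaningful in the thermodynamic limit. It suffices to learn the Hamiltonian [Ber26, WYC26], and it implies an area law on small regions [Ber26].

This definition records a rate under a single model of the bath. In classical physics, a small escape rate $\epsilon\approx e^{-\beta E}$ is explained by an activation energy $E$, and the same barrier obstructs an experimenter who tries to force the transition. A non-commuting Hamiltonian has no landscape of configurations on which to locate such a barrier. Coherent control might conceivably find an exit that the sampler misses. This suggests a question which, to our knowledge, has not been posed:

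> *How much work does it take to get out of an $\epsilon$-locally metastable state?*

Existing results protect a metastable state against operations on $O(\log\epsilon^{-1})$ sites, however little energy those operations use. We show that the work is the relevant quantity, and that the threshold is the Arrhenius value $\beta^{-1}\log\epsilon^{-1}$.

### 1.1 An Arrhenius law and its applications

**Setup.** Qubits occupy a finite subset of $\mathbb Z^D$. A *lattice Hamiltonian* $H=\sum_\gamma h_\gamma P_\gamma$ is a sum of distinct Pauli strings of diameter at most $r_0$, with $|h_\gamma|\le1$. Fix any $\beta>0$. We write $\rho_H$ for the Gibbs state, and $\mathcal L_{H,i}$ for the generator of [CKG23] with Pauli jumps on site $i$ (Section 2).

Throughout, $C_0$ denotes a universal constant, while $C,\mu,\lambda>0$ depend only on $D,r_0,\beta$. Their values may change between occurrences. No constant depends on the system size.

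**Definition 1.1** (Local metastability [Ber26, Definition 1.6]). Let $0<\epsilon\le\frac12$. A state $\sigma$ is *$\epsilon$-locally metastable on $\mathsf A$* if $\|\mathcal L_{H,i}[\sigma]\|_1\le\epsilon$ for all $i\in\mathsf A$.

We abbreviate $\bar\epsilon:=C\epsilon\log^{D+1}(1/\epsilon)\ge\epsilon$, with the constant fixed in Lemma 2.5.

#### 1.1.1 The cost of leaving a metastable state

The agent has an arbitrary thermal environment, which it may couple to one site at a time.

**Definition 1.2** (Protocols and work). Let $\mathsf E$ be a finite-dimensional system with any Hamiltonian $H_{\mathsf E}$. Set $K:=H+H_{\mathsf E}$ and $\alpha:=\sigma\otimes\rho_{H_{\mathsf E}}$. An *$m$-step protocol* is a sequence of unitaries $u_1,\dots,u_m$, each acting on $\mathsf E$ and at most one site. We write $U_j:=u_j\cdots u_1$ and $U_0:=I$.

The operator Fourier transform of $U$ is
$$\hat U(\omega):=\frac1{\sqrt{2\pi}}\int f(t)e^{-i\omega t}\,e^{iKt}Ue^{-iKt}\,dt,\qquad f(t):=\Big(\frac{2}{\pi\beta^2}\Big)^{1/4}e^{-t^2/\beta^2}.$$
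For an effect $0\le Q\le I$, the probability that a unitary $U$ consumes work at most $y$ and that $Q$ then occurs is
$$\Pr\nolimits_U[Q,\,W\le y]:=\int_{-\infty}^y\operatorname{tr}\big[Q\,\hat U(\omega)\alpha\hat U(\omega)^\dagger\big]\,d\omega .$$
The *overshoot* of the protocol above level $\Omega$ is $p(\Omega):=\max_{0\le j\le m}\Pr_{U_j}[W>\Omega]$.

This is the work drawn from an ideal weight [SSP14, Åbe14] prepared with energy uncertainty $\beta^{-1}$; see Section 3.1. If $[\alpha,K]=0$, it equals the usual two-point-measurement work plus an independent Gaussian of variance $\beta^{-2}$. The overshoot involves no measurement during the protocol.

> **Theorem 1.3** (An Arrhenius law). Let $H$ be a lattice Hamiltonian, and let $\sigma$ be $\epsilon$-locally metastable on the sites touched by an $m$-step protocol. For every effect $Q$ and all $y,\Omega\in\mathbb R$,
> $$\Pr\nolimits_{U_m}[Q,\,W\le y]^{1/2}\ \le\ C_0\big(e^{\beta y}\operatorname{tr}[Q\alpha]\big)^{1/2}+\delta, \tag{1}$$
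> where $\delta=C_0\,m\,\big(p(\Omega)^{1/2}+(e^{\beta\Omega}\bar\epsilon)^{1/4}\big)$.

The Gibbs state satisfies (1) with $\delta=0$. For $Q=I$ and $y<0$, this is the second law: extracting work $|y|$ has probability $O(e^{-\beta|y|})$. For general $Q$, it says that an event of probability $q$ costs work about $\beta^{-1}\log(1/q)$ to produce.

A metastable state may hold an extensive excess of free energy, so some protocols violate these statements. By Theorem 1.3, a violation by a constant margin requires overshoot of order at least $m^{-2}$ above the level
$$\Omega=\beta^{-1}\big(\log(1/\bar\epsilon)-4\log m-O(1)\big).$$

The same threshold holds for multi-qubit control fields in continuous time, with $H$ left on if desired.

**Corollary 1.4** (Hamiltonian driving). Suppose $H_{\mathsf E}$ is also a lattice Hamiltonian. Let $V_t$, $0\le t\le M$, be generated by a Hamiltonian that is constant on each unit time interval. Assume it is a sum of at most $M$ Pauli strings of weight at most $k$, with coefficients in $[-1,1]$. If $\sigma$ is $\epsilon$-locally metastable on the sites touched, then (1) holds for $V_M$ with
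$$\delta=CM^5\big(\sup_t\Pr\nolimits_{V_t}[W>\Omega]+e^{\beta\Omega}\bar\epsilon\big)^{\lambda},$$
where $C$ may also depend on $k$.

#### 1.1.2 Recovery below the barrier

A protocol that stays below the barrier can still change the state drastically. Our second result says that the sampler repairs the damage.

> **Theorem 1.5** (Recovery from low-work protocols). In the setting of Theorem 1.3, let $\mathsf A$ be the set of touched sites, $\Omega\ge0$, and $b:=1+\beta\max_j\|[K,U_j]\|$. Define
> $$\mathcal R:=\frac1T\int_0^Te^{s\sum_{i\in\mathsf A}\mathcal L_{H,i}}\,ds,\qquad T:=(e^{\beta\Omega}/\bar\epsilon)^{1/2}.$$
> Then
> $$\big\|\mathcal R\big[\operatorname{tr}_{\mathsf E}U_m\alpha U_m^\dagger\big]-\sigma\big\|_1\le Cbm^2\big(p(\Omega)+e^{\beta\Omega}\bar\epsilon\big)^{\lambda}.$$

This is a local Markov property in which the noise is measured by its energy barrier. The size of its support enters only polynomially.

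#### 1.1.3 An area law with surface-order error

Let $|\partial\mathsf A|$ count the edges of $\mathbb Z^D$ leaving $\mathsf A$. Let $\partial_{\mathsf A}H$ be the sum of the terms meeting both $\mathsf A$ and its complement $\overline{\mathsf A}$.

> **Theorem 1.6** (Area law and Markov property). Let $H$ be a lattice Hamiltonian, let $\sigma$ be $\epsilon$-locally metastable on $\mathsf A$, and put $\Gamma:=|\mathsf A|^2e^{\mu|\partial\mathsf A|}$.
>
> (a) There is a channel $\mathcal D$, independent of $\sigma$ and acting within distance $C\log(1/\epsilon)$ of $\mathsf A$, such that $\|\mathcal D\circ\mathcal N[\sigma]-\sigma\|_1\le\Gamma\epsilon^\lambda$ for every channel $\mathcal N$ on $\mathsf A$.
>
> (b) $I(\mathsf A:\overline{\mathsf A})_\sigma\le2\beta\|\partial_{\mathsf A}H\|+\Gamma\epsilon^\lambda$.
>
> (c) For every partition $\mathsf A\sqcup\mathsf B\sqcup\mathsf C$ of the sites, $I(\mathsf A:\mathsf C\,|\,\mathsf B)_\sigma\le\Gamma\big(\epsilon^\lambda+e^{-\lambda\operatorname{dist}(\mathsf A,\mathsf C)}\big)$.

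The best previous error in (b) was $e^{\mu|\mathsf A|}\epsilon^\lambda$ [Ber26, Theorem 1.12], which is small on cubes of side up to order $\log^{1/D}(1/\epsilon)$. Theorem 1.6 reaches order $\log^{1/(D-1)}(1/\epsilon)$. In one dimension it reaches intervals of length polynomial in $1/\epsilon$. It also gives a nontrivial bound on arbitrarily large regions at fixed $\epsilon$.

**Corollary 1.7.** If $D\ge2$ and $\mathsf A$ is a box, then
$$I(\mathsf A:\overline{\mathsf A})_\sigma\le C|\partial\mathsf A|+C|\mathsf A|\,\log^{-1/(D-1)}(1/\epsilon).$$

**Remark 1.8** (Optimality). Take $H=-\sum_{\langle ij\rangle}Z_iZ_j$ on an $L\times L$ square. Let $\sigma_\pm$ be the Gibbs state conditioned on both a horizontal and a vertical crossing of sign $\pm$. These two states have disjoint supports. On diagonal states the sampler is a reversible single-flip chain with bounded rates. The Peierls estimate [LP17, Chapter 15] therefore gives $\epsilon\le e^{-(2\beta-O(1))L}$ for large $\beta$ and $L\to\infty$.

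Flipping all spins in lexicographic order maps $\sigma_+$ to $\sigma_-$ and never raises the energy by more than $2(L+1)$. Hence $e^{\beta\Omega}$ in Theorem 1.3 cannot be replaced by $e^{c\beta\Omega}$ for any universal $c<1$.

Following [BCV25, Example II.1], now place $\frac12\sum_\pm\sigma_\pm\otimes\sigma_\pm$ on two decoupled squares, and let $\mathsf A$ be one of them. Then $\partial_{\mathsf A}H=0$ and $I(\mathsf A:\overline{\mathsf A})=\log2$. Hence $\Gamma$ cannot be replaced by $e^{o(|\partial\mathsf A|)}$.

### 1.2 Discussion and related work

**Quantum metastability.** The closest works are [BCV25, Ber26, WYC26]. We use their passage from metastability to approximate detailed balance, and the deduction of an area law from a recovery map in [BCV25, Ber26], which extends [WVHC08]. Their estimates for operations on many sites deteriorate exponentially with the number of sites. The time-averaged recovery map is due to Chen and Rouzé [CR25]. For Gibbs states, Yang [Yan26] proved a Markov bound exponential only in the boundary, and asked whether it extends to metastable states. Theorem 1.6 answers that question for locally metastable states.

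Quantum bottleneck theorems [GKZ24, RPBK24] assume a barrier and deduce slow dynamics; Theorem 1.3 goes in the opposite direction. A different, closed-system notion of metastability, defined through local energy gaps, is studied in [YSL25].

**Work and passivity.** Exact equilibrium states are passive [PW78] and locally thermodynamically stable [AS77]. For them, (1) is a standard consequence of fluctuation relations [Jar97, AMOP16, Åbe18]. The exact commutation relation behind Section 3 also underlies the trace on Takesaki's crossed product [Tak73]. What is new here is its stability: an error for single sites accumulates only linearly along a protocol.

**Canonical paths.** Exchanging two configurations one site at a time is the classical route to surface-order mixing bounds [JS89, BKMP05]. Our protocol for Theorem 1.6 is the operator version of this path.

**Open questions.** If $H$ is left on, Corollary 1.4 depends polynomially on the system size through $M$. We do not know whether local metastability survives Hamiltonian evolution for a time polynomial in $1/\epsilon$, uniformly in the volume. We have also not determined the optimal power of $m$ in Theorem 1.3.

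### 1.3 Technical overview

**From detailed balance to commutation.** Approximate detailed balance lets a single-site operator pass through $\sqrt\sigma$, at the price of conjugating it in imaginary time. Repeating this $m$ times multiplies the errors by the norms of $m$ conjugated operators, which produces the exponential losses in earlier bounds. We instead let every gate draw its energy from a weight. Detailed balance then says that the gates nearly commute with $\Psi=\sqrt\alpha\otimes e^{\beta W/2}$, and commutator errors add along a product of contractions.

**Stopping the weight.** Since $\Psi$ is unbounded, we discard the part of the wavefunction that has drawn too much work. Detailed balance only controls Heisenberg evolution over short times, so the weight must remain localized in the time variable conjugate to $W$. A sharp cutoff would destroy this localization. We use a squared Fermi function, which is bounded by one on a complex strip of exactly the required width. It can therefore be applied any number of times without spreading the weight.

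**Erasing a region cheaply.** To erase $\mathsf A$, we swap it site by site with a thermal copy. Terms inside the swapped part merely change places, so the work is carried by the boundary of that part.

**Organization.** Section 2 collects the imported facts. Section 3 proves Theorem 1.3 and Corollary 1.4. Section 4 proves Theorem 1.5, and Section 5 proves Theorem 1.6 and Corollary 1.7.

## 2 Preliminaries

**Notation.** From now on we absorb $\beta$ into all Hamiltonians and energies, so that $\beta=1$. This leaves the Lindbladian unchanged. We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms.

### 2.1 The operator Fourier transform and the sampler

Write $X(t):=e^{iKt}Xe^{-iKt}=\sum_\nu e^{i\nu t}X_\nu$, a finite sum over Bohr frequencies, and $X^{(s)}:=e^{sK}Xe^{-sK}$. With $\hat f(\omega)=(2\pi)^{-1/4}e^{-\omega^2/4}$,
$$\hat X(\omega)=\sum_\nu\hat f(\omega-\nu)X_\nu,\qquad \hat X(\omega,t):=e^{iKt}\hat X(\omega)e^{-iKt}.$$
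We have $\|\hat X(\omega)\|\le\|X\|$, and $X=c_f\int\hat X(\omega)\,d\omega$ with $c_f^{-1}=\int\hat f$. Completing the square gives
$$e^{s\omega}\hat X(\omega)=e^{s^2}\,\widehat{X^{(s)}}(\omega-2s). \tag{2}$$
For system operators, $K$ may be replaced by $H$ in these formulas.

Let $\gamma(\omega):=e^{-\max(\omega+1/2,\,0)}$. The sampler is $\mathcal L_{H,i}=\sum_{P}\mathcal L_{H,P}$, summed over the three Pauli operators on site $i$, where
$$\mathcal L_{H,P}[\sigma]=-i[J_P,\sigma]+\int\gamma(\omega)\Big(\hat P(\omega)\sigma\hat P(\omega)^\dagger-\tfrac12\{\hat P(\omega)^\dagger\hat P(\omega),\sigma\}\Big)d\omega .$$
The Hermitian operator $J_P$ is that of [CKG23], and ensures $\mathcal L_{H,P}[\rho_H]=0$.

**Fact 2.1** (Short imaginary times [CR25, Corollary IX.1]). Let $K$ be a sum of Pauli strings with bounded coefficients and bounded interaction degree. There is $s_0\in(0,1]$, depending only on these bounds, such that $\|P^{(s)}\|\le2^w$ for every Pauli string $P$ of weight $w$ and all $|s|\le s_0$.

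Together with (2), this gives for a single-site Pauli operator on the system
$$\|\hat P(\omega)\|\le Ce^{-s_0|\omega|}. \tag{3}$$

**Fact 2.2** (Locality [LR72], [Ber26, Lemma A.4 and Corollary A.6]). Let $G$ consist of the terms of a lattice Hamiltonian $H$ inside a set containing all sites within distance $\ell$ of $i$. For a Pauli operator $P$ on $i$,
$$\|e^{iHt}Pe^{-iHt}-e^{iGt}Pe^{-iGt}\|\le Ce^{|t|-\ell/C},\qquad\|\mathcal L_{H,i}-\mathcal L_{G,i}\|_{1\to1}\le Ce^{-\ell/C}.$$

**Fact 2.3** (Continuity of entropy [Win16]). If two states differ by $\eta$ in trace norm, then their entropies $S(\mathsf N)$ differ by at most $C_0|\mathsf N|\sqrt\eta$. The same holds for their conditional entropies $S(\mathsf N|\overline{\mathsf N})$.

### 2.2 Approximate detailed balance

With $g(t):=1/\cosh(2\pi t)\ge e^{-2\pi|t|}$, the detailed-balance error of [BCV25] is
$$\mathsf{ADB}_{H,P}[\sigma]:=\iint\gamma(\omega)g(t)\,\big\|\hat P(\omega,t)\sqrt\sigma-\sqrt\sigma\,e^{H/2}\hat P(\omega,t)e^{-H/2}\big\|_2^2\,d\omega\,dt .$$

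**Fact 2.4** ([BCV25, Theorem C.1]). Let $H$ be any Hamiltonian and let $\sigma$ have full rank. Put $L:=\log\sigma-\log\rho_H$ and $\mathsf{FI}_P:=-\operatorname{tr}[\mathcal L_{H,P}[\sigma]L]\ge0$. Then
$$\mathsf{ADB}_{H,P}[\sigma]\le C_0\,\mathsf{FI}_P\big(1+\log_+(C_0\|L\|^2/\mathsf{FI}_P)\big).$$

The next lemma follows the localization argument of [Ber26, Appendix B]; see also [WYC26]. We include the proof because we need the nearly linear dependence on $\epsilon$.

**Lemma 2.5.** Let $H$ be a lattice Hamiltonian and suppose $\|\mathcal L_{H,i}[\sigma]\|_1\le\epsilon\le\frac12$. Then $\mathsf{ADB}_{H,P}[\sigma]\le C\epsilon\log^{D+1}(1/\epsilon)$ for each Pauli operator $P$ on $i$.

*Proof.* Let $\mathsf N$ be the ball of radius $C\log(1/\epsilon)$ around $i$, and let $G$ be the part of $H$ inside it. For large $C$, the bounds in Fact 2.2 are at most $\epsilon e^{|t|}$ and $\epsilon$.

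Let $\tau$ be the equal mixture of $\sigma_{\overline{\mathsf N}}$ and the maximally mixed state. Set $\varrho:=\rho_G\otimes\tau$ and $\sigma':=(1-\epsilon)\sigma+\epsilon\varrho$. The state $\varrho$ is the Gibbs state of $G-\log\tau$, which has the same generator and the same $\mathsf{ADB}$ at site $i$ as $G$.

From $\sigma\le2^{|\mathsf N|}I_{\mathsf N}\otimes\sigma_{\overline{\mathsf N}}$ we get $\epsilon\varrho\le\sigma'\le e^{C|\mathsf N|}\varrho$. Operator monotonicity of the logarithm gives $\|\log\sigma'-\log\varrho\|\le C\log^D(1/\epsilon)$. Since $\|\mathcal L_{G,i}[\sigma']\|_1\le2\epsilon$, the three nonnegative Fisher informations sum to at most $C\epsilon\log^D(1/\epsilon)$. Fact 2.4 now gives the claimed bound for $\mathsf{ADB}_{G,P}[\sigma']$.

To return to $(H,\sigma)$, note that by (2), $\sqrt{\mathsf{ADB}}$ is the $L^2(g\,dt\,d\omega)$ norm of
$$\sqrt{\gamma(\omega)}\,\hat P(\omega,t)\sqrt\sigma-\sqrt{\gamma(\omega)}\,e^{\omega/2+1/4}\sqrt\sigma\,\hat P(\omega+1,t).$$
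Both scalar factors are at most one. By Plancherel's theorem, replacing $G$ by $H$ changes this norm by at most $C\epsilon$. Replacing $\sigma'$ by $\sigma$ changes it by at most $2\|\sqrt\sigma-\sqrt{\sigma'}\|_2\le2\sqrt{2\epsilon}$, by the Powers–Størmer inequality. ∎

## 3 The Arrhenius law

By Lemma 2.5, Theorem 1.3 is a special case of the following statement, which assumes no locality of $H$.

**Theorem 3.1.** Let $H$ be any Hamiltonian on qubits and $\sigma$ any state. Suppose $\kappa>0$ bounds $\mathsf{ADB}_{H,P}[\sigma]$ for all single-site Pauli operators $P$ on the sites touched by an $m$-step protocol. Then (1) holds with $\delta=C_0m\big(p(\Omega)^{1/2}+(e^{\Omega}\kappa)^{1/4}\big)$.

### 3.1 Attaching a weight

Let $\mathcal H$ be the Hilbert space of the system and environment. The weight has Hilbert space $L^2(\mathbb R,dt)$. The work drawn from it is $W:=-i\partial_t$, which multiplies by $\omega$ after the Fourier transform $\hat\xi(\omega)=(2\pi)^{-1/2}\int e^{-i\omega t}\xi(t)\,dt$.

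For an operator $X$ on $\mathcal H$, let $\check X$ denote multiplication by $X(t)$ on $L^2(\mathbb R;\mathcal H)$. The map $X\mapsto\check X$ preserves products, adjoints and norms. Moreover, $\check X$ commutes with the total energy $K-W$.

We regard an operator-valued function $\xi(t)$ as a linear map $\mathcal H\to L^2(\mathbb R;\mathcal H)$, and use three norms:
$$\|\xi\|_2^2=\int\|\xi(t)\|_2^2\,dt,\qquad\|\xi\|^2=\Big\|\int\xi(t)^\dagger\xi(t)\,dt\Big\|,\qquad\|\xi\|_*:=\max_\pm\|e^{\pm\pi t}\xi\| .$$
Note that $\|e^{\pi|t|}\xi\|\le\sqrt2\|\xi\|_*$. Applying the Cauchy–Schwarz inequality to $\xi(t)v$ for a unit vector $v$ then gives
$$\|\hat\xi(\omega)\|\le\|\xi\|_*\qquad\text{for all real }\omega. \tag{4}$$

Set $\psi:=\sqrt\alpha$ and $\Psi:=\psi\otimes e^{W/2}$. Since $e^{W/2}e^{i\nu t}=e^{\nu/2}e^{i\nu t}e^{W/2}$,
$$[\check X,\Psi]=\Delta(X(t))\,e^{W/2},\qquad\Delta(X):=X\psi-\psi X^{(1/2)}. \tag{5}$$
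In the variable $\omega$, all these operators are finite sums of translations and multiplications. Identities such as (5) therefore hold pointwise, and no domain questions arise.

For an environment operator $B$, we have $\Delta(B)=0$. For a system Pauli operator $P$, the quantity $\|\Delta(\hat P(\omega,t))\|_2$ is the norm appearing in $\mathsf{ADB}$.

Fix a level $\Omega_1\in\mathbb R$ and define
$$\Pi(z):=\big(1+e^{(z-\Omega_1)/2}\big)^{-2},\qquad F(z):=e^{z/2}\,\Pi(z).$$
Then $\Pi(W)\Psi=\psi\otimes F(W)$ is bounded. The main estimate concerns a single step.

**Lemma 3.2** (Stopped gates nearly commute with $\Psi$). Let $u$ be a step of the protocol and $\tilde u:=\Pi(W)\,\check u\,\Pi(W)$. Then $\tilde u$ is a contraction for both $\|\cdot\|_2$ and $\|\cdot\|_*$, and
$$\|[\tilde u,\Psi]\,\xi\|_2\le C_0\,e^{\Omega_1/2}\sqrt\kappa\,\|\xi\|_* .$$

We first deduce the theorem, and prove the lemma in Section 3.2.

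*Proof of Theorem 3.1.* The true trajectory is $v_j(t):=f(t)U_j(t)\psi$. It satisfies $v_j=\check u_jv_{j-1}$ and $\hat v_j(\omega)=\hat U_j(\omega)\psi$.

Define $\xi_0$ by $\hat\xi_0(\omega):=e^{-\omega/2}\hat f(\omega)I$, so that $\Psi\xi_0=v_0$. Since $\xi_0$ is a fixed Gaussian, $\|\xi_0\|_*\le C_0$. Put $\xi_j:=\tilde u_j\xi_{j-1}$. By Lemma 3.2, $\|\xi_j\|_*\le C_0$ for every $j$. Now write
$$v_j-\Psi\xi_j=\tilde u_j(v_{j-1}-\Psi\xi_{j-1})+(\check u_j-\tilde u_j)v_{j-1}+[\tilde u_j,\Psi]\xi_{j-1}. \tag{6}$$
The middle term has norm at most $\|(1-\Pi(W))v_j\|_2+\|(1-\Pi(W))v_{j-1}\|_2$.

For real $\omega$ we have $0\le1-\Pi(\omega)\le\min(1,2e^{(\omega-\Omega_1)/2})$. Splitting the frequency integral at $\Omega$ gives
$$\|(1-\Pi(W))v_j\|_2\le p(\Omega)^{1/2}+2e^{(\Omega-\Omega_1)/2}.$$
Iterating (6), we obtain
$$\|v_m-\Psi\xi_m\|_2\le m\Big(2p(\Omega)^{1/2}+4e^{(\Omega-\Omega_1)/2}+C_0e^{\Omega_1/2}\sqrt\kappa\Big).$$
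The choice $e^{\Omega_1}=(e^\Omega/\kappa)^{1/2}$ makes the right side at most $\delta$. Therefore
$$\Big(\int_{-\infty}^y\|\sqrt Q\,\hat U_m(\omega)\psi\|_2^2\,d\omega\Big)^{1/2}\le\delta+\Big(\int_{-\infty}^ye^{\omega}\|\sqrt Q\,\psi\,\hat\xi_m(\omega)\|_2^2\,d\omega\Big)^{1/2}.$$
By (4), the last term is at most $C_0(e^y\operatorname{tr}[Q\alpha])^{1/2}$. ∎

### 3.2 Proof of Lemma 3.2

The Metropolis weight $\gamma$ is bounded below on negative frequencies. We therefore split each Pauli operator into an energy-lowering part and its adjoint. Let
$$\phi(\nu):=\int_{-\infty}^0\hat f(\omega-\nu)^2\,d\omega,\qquad P^-:=\sum_\nu\phi(\nu)P_\nu,\qquad d_P(t):=\Delta(P^-(t)).$$
Since $\phi(\nu)+\phi(-\nu)=1$ and $P_\nu^\dagger=P_{-\nu}$, we have $P=P^-+P^+$ with $P^+:=(P^-)^\dagger$.

**Step 1: The energy-lowering part has a small defect.** We claim that
$$\|e^{-\pi|t|}d_P\|_2\le C_0\sqrt\kappa. \tag{7}$$
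Let $\zeta$ be a continuous, compactly supported operator-valued function, and set
$$\zeta(\omega,t):=\frac1{\sqrt{2\pi}}\int f(s)e^{-i\omega s}\zeta(t+s)\,ds .$$
Then $\int e^{-i\nu t}\zeta(\omega,t)\,dt=\hat f(\omega-\nu)\int e^{-i\nu t}\zeta(t)\,dt$. Expanding in Bohr frequencies, with the Hilbert–Schmidt inner product,
$$\int\langle\zeta(t),d_P(t)\rangle\,dt=\int_{-\infty}^0\!\int\big\langle\zeta(\omega,t),\Delta(\hat P(\omega,t))\big\rangle\,dt\,d\omega .$$
For $\omega\le0$ we have $\gamma(\omega)g(t)\ge e^{-1/2}e^{-2\pi|t|}$. By the Cauchy–Schwarz inequality and Plancherel's theorem in $\omega$, the squared modulus of the right side is at most
$$e^{1/2}\kappa\iint e^{2\pi|t|}f(s)^2\|\zeta(t+s)\|_2^2\,ds\,dt\ \le\ C_0\,\kappa\,\|e^{\pi|t|}\zeta\|_2^2 .$$
Such functions $\zeta$ are dense, so (7) follows by duality.

**Step 2: The cutoff preserves localization in time.** On the strip $|\operatorname{Im}z|\le\pi$, the number $e^{(z-\Omega_1)/2}$ has nonnegative real part. Hence $\Pi$ and $F$ are bounded and analytic there, with
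$$|\Pi(z)|\le\frac1{1+e^{\operatorname{Re}z-\Omega_1}}\le1,\qquad\int|F(\omega+ia)|^2\,d\omega\le e^{\Omega_1}\quad(|a|\le\pi). \tag{8}$$
If $\|\xi\|_*<\infty$, the Paley–Wiener theorem extends $\hat\xi$ to this strip, with boundary values $\widehat{e^{\pm\pi t}\xi}$. Consequently, for $\varphi\in\{\Pi,F\}$,
$$e^{\pm\pi t}\varphi(W)\xi=\varphi(W\pm i\pi)\,e^{\pm\pi t}\xi. \tag{9}$$
By (8) and (9), $\Pi(W)$ is a contraction for $\|\cdot\|_*$. So is $\check u$, which is unitary and commutes with $e^{\pm\pi t}$. Both are also contractions for $\|\cdot\|_2$. This proves the first assertion of the lemma.

**Step 3: Two bounds on the defect.** Apply Fourier inversion and the Cauchy–Schwarz inequality to (9) with $\varphi=F$. Using (8), this gives the pointwise bound
$$\|(F(W)\xi)(t)\|\le e^{-\pi|t|}e^{\Omega_1/2}\|\xi\|_* .$$
Combined with (7), it yields
$$\|d_P\,F(W)\xi\|_2\le C_0e^{\Omega_1/2}\sqrt\kappa\,\|\xi\|_*. \tag{10}$$
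For the opposite order, use $\|A^\dagger B\|_2\le\|A\|_2\|B\|$ for maps $\mathcal H\to L^2(\mathbb R;\mathcal H)$. For every real $\omega$,
$$\Big\|\int e^{-i\omega t}d_P(t)^\dagger\xi(t)\,dt\Big\|_2\le\|e^{-\pi|t|}d_P\|_2\,\|e^{\pi|t|}\xi\|\le C_0\sqrt\kappa\,\|\xi\|_* .$$
Integrating the square against $|F(\omega)|^2$ gives
$$\|F(W)\,d_P^\dagger\,\xi\|_2\le C_0e^{\Omega_1/2}\sqrt\kappa\,\|\xi\|_*. \tag{11}$$

**Put together.** Expand $u=\sum_PP\otimes B_P$ over the identity and the three Pauli operators on its site. The environment operators satisfy $\|B_P\|\le1$. Each $\check B_P$ commutes with $\check P^\pm$ and, by (5), with $\Psi$. In particular, the identity term drops out of the commutator, and
$$[\check u,\Psi]=\sum_{P\ne I}\Big(\check B_P[\check P^-,\Psi]+[\check P^+,\Psi]\check B_P\Big).$$
By (5) and its adjoint, $[\check P^-,\Psi]=d_Pe^{W/2}$ and $[\check P^+,\Psi]=-e^{W/2}d_P^\dagger$. Since $\Pi(W)$ commutes with $\Psi$,
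$$[\tilde u,\Psi]=\sum_{P\neq I}\Big(\Pi(W)\check B_P\,d_P\,F(W)-F(W)\,d_P^\dagger\,\check B_P\Pi(W)\Big).$$
The operators $\Pi(W)$ and $\check B_P$ are contractions for both norms, so (10) and (11) finish the proof. ∎

### 3.3 Hamiltonian driving

*Proof of Corollary 1.4.* Let $x:=\sup_t\Pr_{V_t}[W>\Omega]+e^\Omega\bar\epsilon$. We may assume $x\le1$. Add $k$ spare qubits with zero Hamiltonian to $\mathsf E$; this changes none of the probabilities.

Approximate $V_t$ by the symmetric second-order product formula with $r\ge M$ slices per unit time. After any whole number of slices, the error in operator norm is at most $C_0M^4/r^2$. Implement each factor by swapping its system qubits with spare ones, acting on $\mathsf E$, and swapping back. This is a protocol with $m\le CM^2r$ steps.

Each partial product has the form $V'U'$, where $U'$ is a whole number of slices. The remainder $V'$ consists of at most $k$ swaps and at most $2M$ Pauli rotations by angles at most $1/r$. Fact 2.1 gives $\|V'^{(s_0)}\|\le C(1+C/r)^{2M}\le C$.

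The operator $e^{s_0W}\check V'e^{-s_0W}$ is multiplication by $V'^{(s_0)}(t)$. Therefore, for $\Lambda\ge0$,
$$\big\|\mathbf 1[W>\Omega+\Lambda]\,\check V'\,\mathbf 1[W\le\Omega]\big\|\le Ce^{-s_0\Lambda}.$$
The square roots of the probabilities in Definition 1.2 are $1$-Lipschitz in $U$. Hence
$$p(\Omega+\Lambda)^{1/2}\le\sqrt x+C_0M^4/r^2+Ce^{-s_0\Lambda}.$$
Apply Theorem 1.3 at level $\Omega+\Lambda$ with $e^\Lambda=x^{-1/2}$, and put $\lambda:=\min(1/16,s_0/4)$. The total error for $V_M$ is at most $CM^2r\,(x^{2\lambda}+M^4/r^2)$. Taking $r=\lceil Mx^{-\lambda}\rceil$ gives the claim. ∎

## 4 Recovery below the barrier

An observable evolved under $\mathcal R$ nearly commutes with single-site operators, when tested on $\sigma$. The Arrhenius law transfers this property to every intermediate state of the protocol.

*Proof of Theorem 1.5.* Let $x:=p(\Omega)+e^\Omega\bar\epsilon$, and again assume $x\le1$. Write $\mathcal L:=\sum_{i\in\mathsf A}\mathcal L_{H,i}$, and note that $|\mathsf A|\le m$. Fix a Hermitian system observable $O$ with $\|O\|\le1$, and put $Y:=\mathcal R^\dagger[O]$. Then $\|Y\|\le1$ and $\|\mathcal L^\dagger[Y]\|\le2/T$.

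**Step 1: Commutators on $\sigma$.** The Lindblad form gives
$$\mathcal L^\dagger[Y^2]-Y\mathcal L^\dagger[Y]-\mathcal L^\dagger[Y]Y=\sum_P\int\gamma(\omega)\,[\hat P(\omega),Y]^\dagger[\hat P(\omega),Y]\,d\omega,$$
where $P$ ranges over the single-site Pauli operators in $\mathsf A$. Taking the expectation in $\sigma$,
$$\sum_P\int\gamma(\omega)\,\|[\hat P(\omega),Y]\sqrt\sigma\|_2^2\,d\omega\le m\epsilon+\frac4T\le5m\,e^{-\Omega}\sqrt x. \tag{12}$$
Choose $e^\Lambda=x^{-1/4}$ and let $P^\Lambda:=c_f\int_{-\Lambda}^\Lambda\hat P(\omega)\,d\omega$. For a step $u_j=\sum_PP\otimes B_P$, define
$$Z_j:=\sum_{P\ne I}[P^\Lambda,Y]\otimes B_P .$$
By (3), $\|[u_j,Y]-Z_j\|\le Cx^{s_0/4}$, and in particular $\|Z_j\|\le C$. Since $\int_{-\Lambda}^\Lambda\gamma^{-1}\le C_0e^\Lambda$, the Cauchy–Schwarz inequality and (12) give
$$e^{\Omega/2}\|Z_j\psi\|_2\le C\sqrt m\,x^{1/8}.$$

**Step 2: Commutators along the protocol.** Apply Theorem 1.3 to the first $j-1$ steps, with $Q=Z_j^\dagger Z_j/C^2$ and $y=\Omega$. The event $W>\Omega$ has probability at most $x$. By Plancherel's theorem,
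$$\Big(\int f(t)^2\|Z_jU_{j-1}(t)\psi\|_2^2\,dt\Big)^{1/2}\le Ce^{\Omega/2}\|Z_j\psi\|_2+Cmx^{1/4}\le Cmx^{1/8}.$$
Restrict the integral to $0\le t\le x^{1/8}$. On this interval $f$ is bounded below by a universal constant, and $\|U_{j-1}(t)-U_{j-1}\|\le bx^{1/8}$. It follows that
$$\|Z_jU_{j-1}\psi\|_2\le Cmx^{1/16}+Cbx^{1/8}.$$

**Put together.** The Leibniz rule reads $[U_m,Y]=\sum_ju_m\cdots u_{j+1}[u_j,Y]U_{j-1}$. With $\lambda=\min(1/16,s_0/4)$, we obtain
$$\big|\operatorname{tr}[YU_m\alpha U_m^\dagger]-\operatorname{tr}[Y\sigma]\big|\le\|[U_m,Y]\psi\|_2\le Cbm^2x^\lambda .$$
Finally, $|\operatorname{tr}[Y\sigma]-\operatorname{tr}[O\sigma]|\le\|\mathcal R[\sigma]-\sigma\|_1\le Tm\epsilon\le m\sqrt x$. Taking the supremum over $O$ proves the theorem. ∎

## 5 The area law

### 5.1 Erasing a region with surface-order work

Let $H_{\mathsf A}$ be the part of $H$ inside $\mathsf A$. Take $\mathsf E$ to be a copy of $\mathsf A$ carrying the Hamiltonian $H_{\mathsf A}$. The *swap protocol* exchanges the sites of $\mathsf A$ with their copies in lexicographic order. It has $m=|\mathsf A|$ steps, and leaves the system in the state
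$$\tau:=\rho_{H_{\mathsf A}}\otimes\sigma_{\overline{\mathsf A}}.$$

**Lemma 5.1.** For any lattice Hamiltonian and any state, the swap protocol has $b\le C|\partial\mathsf A|$ and $p(\Omega)\le e^{C|\partial\mathsf A|-2s_0\Omega}$.

*Proof.* Let $\mathsf A_j$ be the first $j$ sites. On every axis-parallel line, $\mathsf A_j$ is an initial segment of $\mathsf A$, and so has no more connected components than $\mathsf A$ does. Hence $|\partial\mathsf A_j|\le|\partial\mathsf A|$.

Consider $V:=U_j^\dagger KU_j-K$. Terms inside $\mathsf A_j$ are exchanged with their copies, and terms disjoint from $\mathsf A_j$ are fixed. Thus $V$ is a sum of at most $C|\partial\mathsf A|$ Pauli strings of bounded weight and bounded coefficient. This proves the bound on $b$.

We have $U_j^{(s)}=U_j\,e^{s(K+V)}e^{-sK}$, and therefore $\partial_sU_j^{(s)}=U_j^{(s)}V^{(s)}$. Fact 2.1 and Grönwall's inequality give $\|U_j^{(s_0)}\|\le e^{C|\partial\mathsf A|}$. By (2) and Plancherel's theorem,
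$$\int e^{2s_0\omega}\|\hat U_j(\omega)\psi\|_2^2\,d\omega\le e^{2s_0^2}\|U_j^{(s_0)}\|^2\le e^{C|\partial\mathsf A|}.$$
Markov's inequality completes the proof. ∎

### 5.2 Proofs of Theorem 1.6 and Corollary 1.7

*Proof of Theorem 1.6.* We may assume that $\epsilon$ is below any fixed constant, since otherwise all three claims are trivial for large $\mu$.

Let $\mathsf N$ be the set of sites within distance $C\log(1/\epsilon)$ of $\mathsf A$, and let $G$ be the part of $H$ inside $\mathsf N$. For large $C$, the Hamiltonian $G$ contains every term meeting $\mathsf A$. By Fact 2.2, $\sigma$ is $2\epsilon$-locally metastable on $\mathsf A$ with respect to $G$. Note that $|\mathsf N|\le C|\mathsf A|\log^D(1/\epsilon)$.

**Recovery.** Apply Theorem 1.5 to $G$ and the swap protocol, with $e^\Omega=\epsilon^{-1/2}$. The resulting channel $\mathcal R$ acts only on $\mathsf N$ and fixes $\rho_G$. By Lemma 5.1, for some constant $\lambda'>0$,
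$$\eta:=\|\mathcal R[\tau]-\sigma\|_1\le|\mathsf A|^2e^{C|\partial\mathsf A|}\epsilon^{\lambda'}.$$
Let $\mathcal D$ replace the state on $\mathsf A$ by $\rho_{H_{\mathsf A}}$ and then apply $\mathcal R$. Then $\mathcal D\circ\mathcal N[\sigma]=\mathcal R[\tau]$, which proves (a). For suitable $\mu$ and $\lambda$, we also have
$$C|\mathsf N|\sqrt\eta\le\Gamma\epsilon^\lambda. \tag{13}$$

**Mutual information.** As in [Ber26, Appendix B], consider the conditional free energy of a state $\chi$,
$$\Phi(\chi):=\operatorname{tr}[G\chi]-S(\mathsf N|\overline{\mathsf N})_\chi .$$
Up to an additive constant, it equals the relative entropy $D(\chi\|\rho_G\otimes\chi_{\overline{\mathsf N}})$. By data processing, it does not increase under $\mathcal R$. Fact 2.3 and $\|G\|\le C|\mathsf N|$ give
$$\Phi(\sigma)\le\Phi(\mathcal R[\tau])+C|\mathsf N|\sqrt\eta\le\Phi(\tau)+C|\mathsf N|\sqrt\eta .$$
Since $\sigma$ and $\tau$ agree outside $\mathsf A$, expanding the definition gives
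$$\Phi(\sigma)-\Phi(\tau)=I(\mathsf A:\overline{\mathsf A})_\sigma+D(\sigma_{\mathsf A}\|\rho_{H_{\mathsf A}})+\operatorname{tr}[\partial_{\mathsf A}H\,(\sigma-\tau)].$$
The second term is nonnegative and the third is at least $-2\|\partial_{\mathsf A}H\|$. With (13), this proves (b).

**Conditional mutual information.** Replace $\epsilon$ by $\max(\epsilon,e^{-\operatorname{dist}(\mathsf A,\mathsf C)/C})$, with $C$ large enough that $\mathsf N$ is disjoint from $\mathsf C$. Strong subadditivity gives
$$I(\mathsf A:\mathsf C|\mathsf B)_\sigma\le I(\mathsf A:\overline{\mathsf N}\,|\,\mathsf N\setminus\mathsf A)_\sigma=I(\mathsf N:\overline{\mathsf N})_\sigma-I(\mathsf N:\overline{\mathsf N})_\tau .$$
By data processing, replacing $\tau$ with $\mathcal R[\tau]$ can only increase the right side. Fact 2.3 bounds the result by $C|\mathsf N|\sqrt\eta$, and (13) proves (c) after decreasing $\lambda$. ∎

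*Proof of Corollary 1.7.* Let $L:=\lfloor(c\log\epsilon^{-1})^{1/(D-1)}\rfloor$ for a small constant $c>0$. If $L=0$, the claim is trivial. Otherwise, cut $\mathsf A$ every $L$ sites along each axis. The resulting boxes $\mathsf A^{(k)}$ satisfy
$$\sum_k|\partial\mathsf A^{(k)}|\le|\partial\mathsf A|+2D|\mathsf A|/L .$$
For small $c$, the error in Theorem 1.6(b) is at most one on each box. The chain rule and strong subadditivity now give
$$I(\mathsf A:\overline{\mathsf A})\le\sum_kI\big(\mathsf A^{(k)}:\overline{\mathsf A^{(k)}}\big)\le C\sum_k|\partial\mathsf A^{(k)}|,$$
which is the stated bound. ∎
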